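# Quickest Change Detection in Presence of a Covert Adversary Who Does Not Know the False Alarm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary is covert if the optimal average detection delay $n(\gamma)$ has the same order as the required average time to false alarm $\gamma$. A stationary adversary must tune its attack to $\gamma$ to achieve this. We study an adversary who does not know $\gamma$ and lets its attack fade, so that the $k$th post-change observation has Kullback–Leibler divergence $D_k\to0$. Under regularity conditions we give a necessary and sufficient condition for covertness against all detectors. When $D_k=I/k$ up to a summable error, we determine $n(\gamma)$ within constant factors for every $I>0$. There are two phase transitions, at $I=1$ and at the square of the golden ratio. In the three phases they separate, the delay is of order $\gamma$, of order $\gamma^{2\sqrt I-I}(\log\gamma)^{-3\sqrt I/2}$, and of order $\gamma^{1/(I-1)}$. We also resolve both critical points. In particular, one attack is covert for all $\gamma$ at once and inflicts the same order of damage as the best stationary attack tuned to $\gamma$. In the Gaussian model, the CuSum procedure misses the optimal delay by a power of $\gamma$ for every $I>1$.

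## I. Introduction

In quickest change detection (QCD), a detector monitors observations whose distribution changes at an unknown time. It minimizes the average detection delay (ADD) while keeping the average time to false alarm above a level $\gamma$. For a fixed post-change distribution, Page's CuSum procedure [1] is optimal, and its ADD is asymptotically $\log\gamma$ divided by the Kullback–Leibler (KL) divergence [2], [3].

An adversary can make this delay much longer. Building on work in covert communication [4], [5], Ramtin, Nain and Towsley [6], [7] call an adversary *covert* if the optimal ADD is $\Theta(\gamma)$. They study stationary attacks and find that covertness requires a KL divergence of order at most $1/\gamma$ per observation. Such an adversary needs to know $\gamma$, which is a private setting of the detector. Against any one stationary attack, the ADD eventually grows only logarithmically.

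This raises the question of whether covertness really depends on knowing $\gamma$. An adversary without that knowledge can weaken its attack over time. We ask how quickly it must do so, and what the best detector achieves if the attack fades too slowly.

The two closest studies leave these questions open. A non-stationary adversary unaware of $\gamma$ was considered in [8]. As described in [6], [7], that analysis is directed at the CuSum procedure, whose exact optimality does not extend to non-stationary changes. Liang, Tartakovsky and Veeravalli [9] treat arbitrary detectors. They show that the optimal ADD is asymptotically the time needed to accumulate $\log\gamma$ nats of divergence, and that a window-limited CuSum attains it. Their theory requires the cumulative divergence to grow faster than logarithmically, and they note that a divergence of order $1/k$ at the $k$th observation is excluded. The boundary of covertness lies within this excluded case.

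We prove three results. First, a regular attack is covert if and only if, for some $I<1$, the divergence it spends between any two ages $t<t'$ is at most $I\log(t'/t)+O(1)$. Second, for attacks with divergence $I/k$ we find the order of the optimal ADD for every $I$. For all $I>1$ its exponent exceeds the value $1/I$ that an extrapolation of [9] would give. Third, for Gaussian observations and every $I>1$, CuSum has a strictly worse exponent than the optimum, whatever its threshold.

The proofs use a logarithmic time scale. Each time the age of the attack is multiplied by $e$, the detector receives $I$ nats of evidence. To use the evidence from one more early scale, it must locate the change $e$ times more precisely, which costs one nat. The log-likelihood ratios of the candidate change times therefore resemble a branching random walk.

Several ideas come from earlier work. The threshold $I=1$ parallels the critical point of multiplicative chaos [10] and the threshold for detecting a path in a tree [11]. Truncated second moments and curved barriers are standard for branching processes, where they produce logarithmic corrections of the kind found here [12], [13]. The value of timing uncertainty to a covert transmitter was shown, for slotted channels, in [14]. Our contribution to the method is a pair of bounds that reduce Lorden's problem, over all stopping times, to barrier estimates for one Gaussian random walk.

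Section II describes the model. Section III proves the two bounds and the main results. Section IV treats Gaussian and exponential observations and the CuSum procedure, and Section V concludes. Technical proofs are in the appendices.

## II. Basic elements of change-point detection with a fading change

Let $X_1,X_2,\ldots$ be independent random variables and let $\mathcal F_t=\sigma(X_1,\ldots,X_t)$. The pre-change probability density function (pdf) is $q$. An *attack* is a sequence of pdfs $(q_k)_{k\ge1}$, not depending on $\gamma$, each mutually absolutely continuous with $q$. We write
$$\ell_k=\log(q_k/q),\qquad D_k=D(q_k\|q),$$
and assume $D_k<\infty$.

Under $\mathbb P_\nu$, the variables $X_1,\ldots,X_{\nu-1}$ have pdf $q$ and $X_{\nu+k-1}$ has pdf $q_k$. We call $k$ the *age* of the attack. Under $\mathbb P_\infty$ there is no change. The detector knows $q$ and $(q_k)$ but not $\nu$. Lorden's criterion and its optimal value are
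$$d(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad n(\gamma)=\inf_{T:\ \mathbb E_\infty T\ge\gamma}d(T),$$
where $T$ ranges over stopping times. The constant rule $T=\lceil\gamma\rceil$ shows that $n(\gamma)\le\lceil\gamma\rceil$. As in [6], the attack is *covert* if $n(\gamma)=\Theta(\gamma)$.

We call an attack *regular* if, for some $\eta>0$,
$$\limsup_{k\to\infty}\mathbb E_q\exp(\eta\sqrt k\,|\ell_k|)<\infty, \tag{1}$$
$$\sum_{k\ge t}\|\sqrt{q_{k+1}}-\sqrt{q_k}\|_2=O(t^{-1/2}). \tag{2}$$
Condition (1) says that $\ell_k$ has size $k^{-1/2}$, and it implies $D_k=O(1/k)$. Condition (2) rules out rapid oscillation. Section IV verifies both for standard models.

*Notation:* We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on the attack, but not on $\gamma$ or on time indices. The golden ratio is $\varphi=(1+\sqrt5)/2$.

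## III. Limiting behavior of $n(\gamma)$ when the attack does not depend on $\gamma$

Throughout this section the attack is regular. Put $t_0=0$ and $t_j=\lfloor e^j\rfloor$ for $j\ge1$. *Level* $j$ is the set of ages $B_j=\{t_{j-1}+1,\ldots,t_j\}$, and $e^j/3\le|B_j|\le e^j$. Define
$$d_j=\sum_{k\in B_j}D_k,\qquad \xi_j(\nu)=\sum_{k\in B_j}\ell_k(X_{\nu+k-1}).$$
The sequence $(d_j)$ is bounded.

We compare the $\xi_j(\nu)$ with Gaussian variables. Under $\mathsf P^u$, let $\zeta_1,\zeta_2,\ldots$ be independent with $\zeta_j\sim\mathcal N((2u-1)d_j,2d_j)$. Put $W_0=0$, $W_j=\zeta_1+\cdots+\zeta_j$, $\mathsf P=\mathsf P^0$ and $\mathsf E=\mathsf E^0$. On the first $j$ steps,
$$\frac{d\mathsf P}{d\mathsf P^u}=\exp\{-uW_j-u(1-u)(d_1+\cdots+d_j)\}. \tag{3}$$
A function or event $F$ defined through $(\zeta_j)$ can be evaluated on the data by substituting $\xi_j(\nu)$ for $\zeta_j$. We denote the result by $F(\nu)$, and may drop $\nu$ under $\mathbb P_\infty$.

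Call $F:\mathbb R^m\to(0,\infty)$ *admissible* if increasing any one coordinate by $x\ge0$ multiplies $F$ by a factor in $[1,e^x]$.

**Lemma III.1 (Gaussian comparison).** *There is $j_0$ such that the following hold uniformly over $m$ and admissible $F$.*

*(a) $\mathbb E_\infty F\asymp\mathsf EF$.*

*(b) Let $\nu\le\nu_1\le\cdots\le\nu_m$, with $\nu_j=\nu$ for $j\le j_0$ and $\sum_j((\nu_j-\nu)e^{-j})^{1/2}\lesssim1$. Then*
$$\mathbb E_\nu F(-\xi_1(\nu_1),\ldots,-\xi_m(\nu_m))\asymp\mathsf EF.$$

*(c) If $\sum_k|D_k-I/k|<\infty$ for some $I>0$, then (a) and (b) remain true when every $d_j$ in the Gaussian model is replaced by $I$.*

The proof is in Appendix A. We also need the following ballot estimates, proved in Appendix B.

**Lemma III.2.** *Let $S$ be a random walk with $S_0=0$ and centered Gaussian steps of fixed positive variance. Fix $K\ge0$ and $0\le\lambda<\kappa$. For $0\le k\le r$ put*
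$$(\alpha,\omega_k)=\begin{cases}(1/2,\ 1+k),&\lambda=0,\\ (3/2,\ 1+\min(k,r-k)),&\lambda>0.\end{cases}$$
*There is $L\ge0$ such that, uniformly in $r\ge0$,*
$$\mathbb E\exp\Big\{-\lambda S_r+\kappa\min_{0\le k\le r}(S_k+K\log\omega_k)\Big\}\lesssim(r+1)^{-\alpha}, \tag{4}$$
$$\mathbb E\big[e^{-\lambda S_r};\ S_k\ge K\log\omega_k-L\text{ for all }k\le r\big]\gtrsim(r+1)^{-\alpha}. \tag{5}$$
*The constants are uniform when $\lambda$ and $\kappa-\lambda$ range over a compact subset of $(0,\infty)$.*

Both bounds on $n(\gamma)$ are expressed through a number of levels $m$ and a *barrier* $(b_0,\ldots,b_{m-1})\in\mathbb R^m$. Set
$$V_j=W_j+j,\qquad M_j=\min_{0\le i\le j}e^{W_i+b_i},\qquad U_j=\min(e^{V_j},M_{j-1}),\qquad U=\max_{1\le j\le m}U_j.$$
The functions $M_j$, $U_j$ and $U$ are admissible.

**Proposition III.1 (Lower bound).** *Suppose that*
$$\sum_{i=0}^{m-1}e^i\,\mathsf EM_i\le Ke^m\,\mathsf EU. \tag{6}$$
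*There is $C\ge1$, depending only on $K$ and the attack, with the following property. If $\gamma\ge Ce^m$ and $\mathbb E_\infty T\ge\gamma$, then for some $\nu$*
$$\mathbb E_\nu[\min(T-\nu+1,\gamma)\mid T\ge\nu]\ge\mathsf EU/C.$$
*In particular, $n(\gamma)\ge\mathsf EU/C$.*

*Proof:* Let $N=t_m$ and $\bar U=\mathbb E_\infty U$. For an integer $r\ge0$ let $Z=\sum_{\nu=r+1}^{r+N}U(\nu)$.

Suppose that $t_i\le\nu'-\nu<t_{i+1}$ with $0\le i<m$. Since $U_j\le M_i$ for $j>i$,
$$U(\nu)\le\max_{1\le j\le i}U_j(\nu)+M_i(\nu),$$
where an empty maximum is zero. The right side uses only observations before time $\nu'$, so it is independent of $U(\nu')$. By Lemma III.1(a) and (6),
$$\mathbb E_\infty Z^2\le2N\bar U\sum_{i=0}^{m-1}e^{i+1}(\bar U+\mathbb E_\infty M_i)\lesssim(N\bar U)^2.$$
The Paley–Zygmund inequality gives $\mathbb P_\infty(Z\ge N\bar U/2)\ge p$ for a constant $p>0$.

We choose $r$ by the argument of Lai [15]. If $\gamma>4N/p$, there is $r$ with $\mathbb P_\infty(T>r)>0$ and
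$$\mathbb P_\infty(T\le r+2N\mid T>r)\le p/2.$$
Otherwise $\mathbb P_\infty(T>2Nk)\le(1-p/2)^k$ for all $k$, which gives $\mathbb E_\infty T\le4N/p$. Since $Z$ is independent of $\mathcal F_r$,
$$\mathbb E_\infty[Z;\ T>r+2N]\ge\tfrac p4N\bar U\,\mathbb P_\infty(T>r). \tag{7}$$

The likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_\infty$ on $\mathcal F_{\nu+t_j-1}$ is $e^{W_j(\nu)}$. Hence, for $r<\nu\le r+N$,
$$\begin{aligned}\mathbb E_\nu\min((T-\nu+1)^+,N)&\ge\frac13\sum_{j=1}^me^j\,\mathbb P_\nu(T\ge\nu+t_j)\\&=\frac13\sum_{j=1}^m\mathbb E_\infty[e^{V_j(\nu)};\ T\ge\nu+t_j]\\&\ge\frac13\,\mathbb E_\infty[U(\nu);\ T>r+2N].\end{aligned}$$
Average over $\nu$ and apply (7). The claim follows because $\mathbb P_\nu(T\ge\nu)\le\mathbb P_\infty(T>r)$ and $\bar U\asymp\mathsf EU$. ∎

We next construct a detector. It rounds each candidate change time to a grid that becomes coarser at higher levels. Put $w_i=1+\min(i,m-i)$, and choose powers of two $\Delta_1\le\cdots\le\Delta_m$ with
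$$\Delta_j\asymp e^jw_j^{-3},\qquad \Delta_j=1\ \text{ for }j\le j_0.$$
This is possible because $w_j\le w_i(1+j-i)$ for $i\le j$, so that $1\lesssim e^iw_i^{-3}\lesssim e^jw_j^{-3}$. For $\nu\ge1$ let
$$\nu_j=\Delta_j\lceil\nu/\Delta_j\rceil,\qquad\widetilde W_j(\nu)=\sum_{i=1}^j\xi_i(\nu_i).$$
For $1\le j\le m$, say that the pair $(\nu,j)$ *fires*, at time $\nu_j+t_j-1$, if
$$\widetilde W_j(\nu)+j>\min_{0\le i<j}\{\widetilde W_i(\nu)+b_i\}. \tag{8}$$
Let $T^\star$ be the earlier of the first firing time and the deadline $\Gamma=\lceil2\gamma\rceil$. The term $+j$ in (8) reflects a cost of waiting that is exponential in the level. A similar term appears in Poor's rule for exponential delay penalties [16].

For $0\le i<j\le m$ define the event
$$A_{ij}=\{V_j>W_i+b_i,\ \text{ and }W_l+b_l\ge W_i+b_i\text{ for }i\le l<j\}.$$

**Proposition III.2 (Upper bound).** *Suppose that*
$$\sum_{0\le i<j\le m}w_i^3e^{m-i}\,\mathbb P_\infty(A_{ij})\le K. \tag{9}$$
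*There is $C$, depending only on $K$ and the attack, such that for $1\le\gamma\le e^m/C$ we have $\mathbb E_\infty T^\star\ge\gamma$ and*
$$n(\gamma)\le d(T^\star)\le C\Big(1+\sum_{j=1}^m\mathsf EU_j\Big).$$

*Proof:* The $\nu_j$ are nondecreasing in $j$, so the terms of $\widetilde W_j(\nu)$ use disjoint sets of observations. Under $\mathbb P_\infty$, the process $\widetilde W(\nu)$ therefore has the same law as $W(\nu)$.

If $(\nu,j)$ fires and $i$ attains the minimum in (8), then $\widetilde W(\nu)$ satisfies $A_{ij}$. This event involves only levels $i+1,\ldots,j$. As the grids are nested, it depends on $\nu$ only through $\nu_{i+1}$. A firing by time $\Gamma$ requires $\nu_{i+1}\le\Gamma$, which leaves at most $\Gamma/\Delta_{i+1}$ values. Thus
$$\mathbb P_\infty(T^\star<\Gamma)\le\Gamma\sum_{i<j}\frac{\mathbb P_\infty(A_{ij})}{\Delta_{i+1}}\lesssim K\Gamma e^{-m}.$$
For large $C$ this probability is at most $1/2$, and then $\mathbb E_\infty T^\star\ge\gamma$.

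If $(\nu,j)$ fires, the delay is at most $\Delta_j+t_j\lesssim e^j$. In every case it is at most $\Gamma\lesssim e^m$. Hence
$$(T^\star-\nu+1)^+\lesssim1+\sum_{j=1}^me^j\,\mathbf 1\{(\nu,j)\text{ does not fire}\},$$
and the right side is independent of $\mathcal F_{\nu-1}$. The $j$th indicator is at most $F_j(-\xi_1(\nu_1),\ldots,-\xi_j(\nu_j))$, where
$$F_j(x)=\min\Big\{1,\ \min_{i<j}e^{b_i-j+x_{i+1}+\cdots+x_j}\Big\}$$
is admissible. Lemma III.1(b) applies because $\sum_jw_j^{-3/2}\lesssim1$. Finally, symmetry and (3) give
$$\mathsf EF_j(\zeta)=\mathsf E^1F_j(-\zeta)=\mathsf E[e^{W_j}F_j(-\zeta)]=e^{-j}\,\mathsf EU_j.\qquad∎$$

We can now characterize covertness. In all applications below, $m$ is large and $e^m\asymp\gamma$.

**Proposition III.3 (Criterion for covertness).** *A regular attack is covert if and only if there are $I<1$ and $C<\infty$ such that*
$$\sum_{t\le k<t'}D_k\le I\log\frac{t'}{t}+C\qquad\text{for all }1\le t<t'. \tag{10}$$

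*Proof:* Since $(d_j)$ is bounded, (10) is equivalent to
$$d_{i+1}+\cdots+d_j\le I(j-i)+C'\qquad\text{for all }i<j. \tag{11}$$
For $0\le k\le j$, define the reversed walk $R_k^j=k-(W_j-W_{j-k})$.

*Sufficiency.* Take $b_i=2m-i-2\log(m-i+1)$. By (3) with $u=1$,
$$\mathsf EU\ge\mathsf EU_m=e^m\,\mathsf E^1\exp\min_{0\le k\le m}\{R_k^m-2\log(k+1)\}, \tag{12}$$
$$e^i\,\mathsf EM_i\le\frac{e^{2m}}{(m-i+1)^2}\,\mathsf E^1\exp\min_{0\le k\le i}R_k^i. \tag{13}$$
Under $\mathsf P^1$, (11) shows that $R_k^m$ has mean at least $(1-I)k-C'$ and variance $O(k)$. By a Gaussian tail bound summed over $k$, the minimum in (12) exceeds a fixed constant with probability at least $1/2$. So $\mathsf EU\gtrsim e^m$. The expectation on the right of (13) is at most one, so (6) holds. Proposition III.1 gives $n(\gamma)\gtrsim\gamma$.

*Necessity.* Take $b_i=2m-i+5\log(m-i+1)$. Markov's inequality gives $\mathbb P_\infty(A_{ij})\le e^{j-b_i}$, which implies (9). Put
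$$\Psi_j=\min_{0\le k\le j}\{R_k^j+5\log(k+1)\}\le0.$$
We have $b_{j-k}-j\le7(m-j)+k+5\log(k+1)$. Using $\min(1,x)\le x^{1/14}$, we obtain
$$\mathsf EU_j\le e^j\,\mathsf E^1\min\{1,e^{7(m-j)+\Psi_j}\}\le e^me^{-(m-j)/2}\,\mathsf E^1e^{\Psi_j/14}. \tag{14}$$

Suppose that (11) fails for every $I<1$. Then for each $l$ there are arbitrarily large $m$ with
$$d_{m-k+1}+\cdots+d_m\ge k-1\qquad\text{for all }k\le l. \tag{15}$$
Indeed, otherwise every large $m$ ends a run of $k\le l$ levels whose sum is less than $(1-1/l)k$. Removing such runs successively from the right end of $\{i+1,\ldots,j\}$ leaves boundedly many levels. This proves (11) with $I=1-1/l$, a contradiction.

Choose $m\to\infty$ satisfying (15) with $l\to\infty$, along a subsequence on which $d_{m-k}$ converges for every fixed $k$. Fix the value of $m-j$. Under $\mathsf P^1$, the finite-dimensional laws of $R^j$ converge to those of a Gaussian process $R$ with independent increments. By (15), $R_k$ has mean at most $C''$ and variance at least $2(k-C'')$, for some constant $C''$.

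It follows that $R_k\le-\sqrt k$ with probability bounded below for large $k$. Fatou's lemma and Kolmogorov's zero-one law give $\liminf_kR_k/\sqrt k\le-1$ almost surely. Consequently $\Psi_j\to-\infty$ in probability. Dominated convergence in (14) yields $\sum_j\mathsf EU_j=o(e^m)$ along the subsequence. By Proposition III.2, $\liminf_{\gamma\to\infty}n(\gamma)/\gamma=0$. ∎

Our main result gives the optimal delay on both sides of this boundary.

**Proposition III.4 (Limiting behavior of $n(\gamma)$).** *Let the attack be regular, and suppose that $\sum_k|D_k-I/k|<\infty$ for some $I>0$. As $\gamma\to\infty$,*
$$n(\gamma)\asymp\begin{cases}\gamma,&0<I<1,\\[2pt] \gamma\,(\log\gamma)^{-1/2},&I=1,\\[2pt] \gamma^{2\sqrt I-I}(\log\gamma)^{-3\sqrt I/2},&1<I<\varphi^2,\\[2pt] \gamma^{1/\varphi}(\log\gamma)^{-\varphi/2},&I=\varphi^2,\\[2pt] \gamma^{1/(I-1)},&I>\varphi^2.\end{cases} \tag{16}$$

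*Proof:* The case $I<1$ follows from Proposition III.3. For the others, Lemma III.1(c) lets us take $d_j=I$ in the Gaussian model. Propositions III.1 and III.2 remain valid, with the same proofs.

**1) Case when $I=1$.** Under $\mathsf P^1$, each $R^j$ is a centered random walk. Apply Lemma III.2 with $\lambda=0$. For the barrier used in (12) and (13), we get
$$\mathsf EU\gtrsim\frac{e^m}{\sqrt m},\qquad\sum_{i<m}e^i\,\mathsf EM_i\lesssim\sum_{i<m}\frac{e^{2m}}{(m-i+1)^2\sqrt{i+1}}\lesssim\frac{e^{2m}}{\sqrt m}.$$
For the barrier used in (14), we get $\sum_j\mathsf EU_j\lesssim e^m/\sqrt m$. The two propositions give the second line of (16).

**2) Case when $1<I<\varphi^2$.** Define $u>0$ and $v$, both depending on $m$, by
$$u^2I=1-\frac{3\log(m+1)}{2m},\qquad v=(2u-1)I.$$
Then $u\to I^{-1/2}\in(0.6,1)$, and
$$e^{vm}\asymp e^{(2\sqrt I-I)m}\,m^{-3\sqrt I/2}.$$
We must show that $n(\gamma)\asymp e^{vm}$.

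The walk $S_j=W_j-vj$ is centered under $\mathsf P^u$. By (3) and concavity of the logarithm, on the first $j\le m$ steps,
$$\frac{d\mathsf P}{d\mathsf P^u}=e^{-uS_j-j}(m+1)^{3j/(2m)}\le e^{-uS_j-j}(j+1)^{3/2}, \tag{17}$$
with equality at $j=m$. Put $f_i=20\log w_i$, so that $f_0=f_m=0$.

*Lower bound.* Take $b_i=m+v(m-i)-f_i$. Then $W_i+b_i=(1+v)m+S_i-f_i$. By (17) and (5),
$$\mathsf EU_m=e^{vm}(m+1)^{3/2}\,\mathsf E^u\exp\Big\{-uS_m+\min_{i\le m}(S_i-f_i)\Big\}\gtrsim e^{vm}.$$
A minimum is at most any convex combination of upper bounds for it, so
$$\min_{l\le i}(S_l-f_l)\le\tfrac u2(S_i-f_i)+(1-\tfrac u2)\min_{l\le i}S_l.$$
Now (17) and (4), with $\lambda=u/2$ and $\kappa=1-u/2$, give $e^i\,\mathsf EM_i\lesssim e^{(1+v)m}w_i^{-10u}$. Thus (6) holds, and $n(\gamma)\gtrsim e^{vm}$.

*Upper bound.* Take $b_i=m+v(m-i)+f_i$, and put $h_j=(1+v)(m-j)\ge0$. Then
$$V_j=(1+v)m+S_j-h_j,\qquad W_i+b_i=(1+v)m+S_i+f_i.$$
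The product $u(1+v)$ tends to $(1+2\sqrt I-I)/\sqrt I$. This limit exceeds one precisely when $\sqrt I<\varphi$. We may therefore fix $\varepsilon\in(0,0.1)$ such that $(u-\varepsilon)(1+v)\ge1+\varepsilon$ for large $m$. Define the admissible function
$$Q_{ij}=\exp\Big\{(u-\varepsilon)(S_j-S_i-h_j-f_i)+(1-u+\varepsilon)\min_{i\le l\le j}(S_l-S_i+f_l-f_i)\Big\}.$$
On $A_{ij}$ both terms of the exponent are nonnegative, so $\mathbf 1_{A_{ij}}\le Q_{ij}$. Bounding a minimum by a convex combination also gives $U_j\le e^{(1+v)m}Q_{0j}$.

For $i\le l\le j$ we have $w_l\le w_i(1+l-i)$ and $w_l\le(1+j-l)(1+m-j)$. Hence
$$f_l-f_i\le20\log(1+\min(l-i,j-l))+20\log(1+m-j).$$
Apply (17) to steps $i+1,\ldots,j$, and then (4) with $\lambda=\varepsilon$ and $\kappa=1-u+\varepsilon$. The factors $(j-i+1)^{\pm3/2}$ cancel, leaving
$$\begin{aligned}\mathsf EQ_{ij}&\lesssim e^{-(j-i)}e^{-(u-\varepsilon)(h_j+f_i)}(1+m-j)^{20}\\&\le e^{i-m}\,w_i^{-10}\,e^{-\varepsilon(m-j)}(1+m-j)^{20}.\end{aligned}$$
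With Lemma III.1(a), this proves (9). Taking $i=0$ gives $\sum_j\mathsf EU_j\lesssim e^{vm}$. Hence $n(\gamma)\lesssim e^{vm}$.

**3) Case when $I\ge\varphi^2$.** Now take $u=1-1/I\ge1/\varphi$. Formula (3) becomes $d\mathsf P/d\mathsf P^u=e^{-uV_j}$. Under $\mathsf P^u$, the walk $V$ has drift $I-1>0$. The walk
$$Y_j=V_j-j/u$$
has drift $(I^2-3I+1)/(I-1)$, which is zero at $I=\varphi^2$ and positive beyond it.

Put $p(x)=(1+x^+)^{-1/2}$ if $I=\varphi^2$, and $p(x)=1$ otherwise. Define $a$ by $e^{ua}=e^mp(m)$. The last two lines of (16) both say that $n(\gamma)\asymp e^{a-m}$. In this case let $f_i=20\log(i+1)$.

*Lower bound.* Take $b_i=a+i-i/u-f_i$, so that $W_i+b_i=a+Y_i-f_i$. Then
$$M_i\le e^a\min(1,e^{Y_i-f_i})\le e^{a+u(Y_i-f_i)}.$$
Since $\mathsf Ee^{uY_i}=e^{-i}$, it follows that $\sum_ie^i\,\mathsf EM_i\lesssim e^a$.

Let $\sigma$ be the first $j$ with $V_j\ge a$, and let
$$G=\{\sigma\le m,\ \ Y_i\ge f_i-L\text{ for all }i<\sigma\}.$$
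For large $m$, the event $G$ contains $\{Y_i\ge f_i-L\text{ for all }i\le m\}$, because $a\le m/u$. Thus $\mathsf P^u(G)\gtrsim p(m)$ for a suitable fixed $L$. This follows from (5) when the drift is zero, and from the law of large numbers otherwise.

For a Gaussian variable $\zeta$, the probability that $\zeta\le x+1$ given $\zeta\ge x$ increases with $x$. So, conditionally on $\sigma$ and the path before $\sigma$, the overshoot $V_\sigma-a$ is at most one with probability bounded below. Therefore
$$\mathsf P(G)=\mathsf E^u[e^{-uV_\sigma};G]\gtrsim e^{-ua}p(m)=e^{-m}.$$
On $G$ we have $U\ge U_\sigma\ge e^{a-L}$. Hence $\mathsf EU\gtrsim e^{a-m}$, condition (6) holds, and $n(\gamma)\gtrsim e^{a-m}$.

*Upper bound.* Under $\mathsf P^u$, the expected number of visits of $V$ to a unit interval is bounded uniformly over intervals. For all real $x$, it follows that
$$\sum_{j\ge0}\mathsf E\min(e^{V_j},e^x)=e^{(1-u)x}\sum_{j\ge0}\mathsf E^u\min\{e^{(1-u)(V_j-x)},e^{-u(V_j-x)}\}\lesssim e^{(1-u)x}. \tag{18}$$
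We claim that
$$H(x):=\sum_{j\ge1}\mathsf E\exp\min\Big\{V_j,\ x+\min_{0\le l<j}(Y_l+f_l)\Big\}\lesssim e^{(1-u)x}p(x). \tag{19}$$
By (18), only the case $I=\varphi^2$, $x\ge1$ needs proof. Put $r=\lfloor(1-u)x/2\rfloor$ and $Z=\min_{l\le r}(Y_l+f_l)$. Since $\mathsf Ee^{V_j}=e^j$, the terms with $j\le r$ contribute $O(e^{(1-u)x/2})$. For the terms with $j>r$, condition on the first $r$ steps and use (18). Their sum is at most a constant times
$$\mathsf E\big[e^{uV_r}e^{(1-u)(x+Z)}\big]=e^{(1-u)x}\,\mathsf E^ue^{(1-u)Z}\lesssim e^{(1-u)x}(r+1)^{-1/2},$$
by (4). This proves (19).

Take $b_i=a+i-i/u+f_i$. Then $\sum_j\mathsf EU_j\le H(a)\lesssim e^{a-m}$. It remains to check (9). Put $x_i=a-i/u+f_i$. Since $f_l-f_i\le f_{l-i}$,
$$\mathbf 1_{A_{ij}}\le e^{-x_i}\exp\min\Big\{V_j-V_i,\ x_i+\min_{i\le l<j}(Y_l-Y_i+f_{l-i})\Big\}.$$
The right side is admissible. By Lemma III.1 and (19),
$$\sum_{j>i}\mathbb P_\infty(A_{ij})\lesssim e^{-ux_i}p(x_i)=e^{i-m}(i+1)^{-20u}\,\frac{p(x_i)}{p(m)}.$$
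The last ratio is $O(1)$ for $i\le m/2$, and $O(\sqrt i)$ for $i>m/2$. As $w_i\le i+1$ and $20u>12$, condition (9) follows. Hence $n(\gamma)\lesssim e^{a-m}$. ∎

**Remark III.1.** Proposition III.1 bounds a delay conditioned only on $T\ge\nu$. Propositions III.3 and III.4 therefore also hold for Pollak's criterion $\sup_\nu\mathbb E_\nu[T-\nu+1\mid T\ge\nu]$ [17].

We now turn to damage. In [6], each undetected observation causes damage equal to its KL divergence raised to a power $\rho\in(0,1)$. The largest total damage found there, for stationary attacks tuned to $\gamma$, is $\Theta(\gamma^{1-\rho})$. The same order is available without knowing $\gamma$. As in [6], the change time is taken in the worst case.

**Corollary III.1.** *Suppose that a regular attack satisfies (10) and $D_k\gtrsim1/k$. For all large $\gamma$ and every $T$ with $\mathbb E_\infty T\ge\gamma$, there is $\nu$ such that*
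$$\mathbb E_\nu\Big[\sum_{k=1}^{T-\nu+1}D_k^\rho\ \Big|\ T\ge\nu\Big]\gtrsim\gamma^{1-\rho}.$$

*Proof:* The sum is at least a constant times $\gamma^{-\rho}\min(T-\nu+1,\gamma)$. Apply Proposition III.1 with the barrier used in (12). ∎

## IV. Application to Gaussian and exponential models

### A. Gaussian probability density functions

Let
$$q=\mathcal N(0,1),\qquad q_k=\mathcal N\big(c_1/\sqrt k,\ 1+c_2/\sqrt k\big), \tag{20}$$
where $c_2\ge0$ and $(c_1,c_2)\ne(0,0)$.

**Proposition IV.1 (Gaussian pdfs).** *For the attack (20), formula (16) holds with $I=c_1^2/2+c_2^2/4$.*

*Proof:* We have $|\ell_k(x)|\lesssim(1+x^2)/\sqrt k$, which gives (1). The Hellinger distance between $q_k$ and $q_{k+1}$ is $O(k^{-3/2})$, which gives (2). Finally,
$$D_k=\frac{c_1^2}{2k}+\frac12\Big(\frac{c_2}{\sqrt k}-\log\Big(1+\frac{c_2}{\sqrt k}\Big)\Big)=\frac Ik+O(k^{-3/2}).\qquad∎$$

A pure mean shift is thus covert exactly when $|c_1|<\sqrt2$. An injected Gaussian signal of power $c_2/\sqrt k$ is covert exactly when $c_2<2$. By Corollary III.1 with $\rho=1/2$, a covert attack of either kind delivers a total shift, or total energy, of order at least $\sqrt\gamma$ before the alarm. This holds even though its total KL divergence is infinite.

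For a non-stationary change, the CuSum procedure is
$$\tau_h=\inf\Big\{t:\max_{\nu\le t}\Lambda(\nu,t)\ge h\Big\},\qquad\Lambda(\nu,t)=\sum_{k=1}^{t-\nu+1}\ell_k(X_{\nu+k-1}).$$

**Proposition IV.2 (Suboptimality of CuSum).** *In (20), let $c_2=0$ and $I=c_1^2/2>1$. If $h=h(\gamma)$ satisfies $\mathbb E_\infty\tau_h\ge\gamma$, then*
$$d(\tau_h)\ge\mathbb E_1\min(\tau_h,\gamma)\ge\gamma^{\theta-o(1)},\qquad\theta=\max_{1\le v\le I}\frac1v\Big(1-\frac{(I-v)^2}{4I}\Big).$$
*The number $\theta$ is strictly larger than the exponent of $\gamma$ in (16).*

The proof is in Appendix C. The bound on $\mathbb E_1\min(\tau_h,\gamma)$ shows that adding a deadline does not remove the loss. For example, when the post-change mean is $\sqrt{6/k}$, the optimal ADD is $\Theta(\gamma^{1/2})$, while the ADD of CuSum is at least $\gamma^{2/3-o(1)}$.

### B. Exponential probability density functions and exponential families

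Let $q_k(x)=q(x)\exp\{\vartheta_ky(x)-\psi(\vartheta_k)\}$. Assume that $0$ and all the $\vartheta_k$ are interior points of the natural parameter set, and that $J=\psi''(0)>0$. For monotone attacks in such a family, the criterion needs no regularity assumption.

**Proposition IV.3 (Exponential families).** *If $\vartheta_k$ tends monotonically to zero, the attack is covert if and only if (10) holds for some $I<1$ and $C<\infty$. If in addition $\vartheta_k=c/\sqrt k+O(1/k)$ with $c\ne0$, then (16) holds with $I=Jc^2/2$.*

*Proof:* We may assume that $\vartheta_k\ge0$ and $\mathbb E_qy=0$. We have
$$D_k=\tfrac12J\vartheta_k^2+O(\vartheta_k^3),\qquad|\ell_k|\lesssim\vartheta_k(1+|y|),\qquad\|\sqrt{q_{k+1}}-\sqrt{q_k}\|_2\lesssim\vartheta_k-\vartheta_{k+1}.$$
If $k\vartheta_k^2$ is bounded, the attack is regular, and Propositions III.3 and III.4 apply.

Otherwise, take $k\to\infty$ along a sequence with $\varepsilon_k:=1/(k\vartheta_k^2)\to0$. By monotonicity, (10) fails on the ages between $k/2$ and $k$. We show that the attack is not covert.

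Split time into batches of length $\lfloor k/2\rfloor$, and stop when a batch sum of $y$ exceeds $Jk\vartheta_k/4$. By Chebyshev's inequality, a pre-change batch raises an alarm with probability $O(\varepsilon_k)$. The first $k$ post-change observations contain a full batch. Its sum has mean at least $\lfloor k/2\rfloor\psi'(\vartheta_k)$ and variance $O(k)$, so it fails to raise an alarm with probability $O(\varepsilon_k)$.

Add the deadline $\lceil2\gamma\rceil$, where $\gamma=k/\sqrt{\varepsilon_k}$. For large $k$ the false alarm constraint is met, and the ADD is at most $k+O(\varepsilon_k\gamma)=o(\gamma)$. ∎

In particular, let $q$ be exponential with rate $\lambda$, and let $q_k$ be exponential with rate $\lambda(1+c/\sqrt k)^{\pm1}$, where $c>0$. Then (16) holds with $I=c^2/2$, and the attack is covert exactly when $c<\sqrt2$.

## V. Conclusion

An adversary does not need to know the false alarm constraint to be covert, or to match the order of damage of a tuned stationary attack. Among regular attacks, it is necessary and sufficient to spend divergence at a rate uniformly below one nat per unit of logarithmic time. For every constant rate we found the order of the optimal delay and a detector attaining it. In the Gaussian model, CuSum is polynomially slower at every rate above one.

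We have not identified the multiplicative constants in (16). Our upper bounds also assume that the detector knows the attack. The lower bounds apply without that knowledge, and the cost of adapting to an unknown fading attack remains to be determined.

## Appendix A. Proof of Lemma III.1

*Moments.* Let $k$ be large, and let $p$ be either $q$ or $q_{k'}$ with $k'\ge k$. By (1) and the Cauchy–Schwarz inequality, $\mathbb E_p\exp(\frac\eta2\sqrt k|\ell_k|)$ is uniformly bounded. Expand the exponentials in
$$\mathbb E_qe^{\ell_k}=1,\qquad D_k=\mathbb E_q[\ell_ke^{\ell_k}],\qquad\mathbb E_{q_{k'}}[\,\cdot\,]=\mathbb E_q[\,\cdot\,e^{\ell_{k'}}].$$
This gives $\mathbb E_p\ell_k=O(1/k)$ and
$$\mathbb E_q\ell_k=-D_k+O(k^{-3/2}),\qquad\operatorname{Var}_p\ell_k=2D_k+O(k^{-3/2}),$$
$$\mathbb E_p|\ell_k|^3=O(k^{-3/2}),\qquad\mathbb E_pe^{\pm6\ell_k}=1+O(1/k).$$
Another application of Cauchy–Schwarz gives
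$$|\mathbb E_{q_{k'}}\ell_k-D_k|\lesssim k^{-1/2}\|\sqrt{q_{k'}}-\sqrt{q_k}\|_2.$$
Choose $j_0$ so that these estimates hold for $k>t_{j_0}$. For $j>j_0$ and any integer $s\ge0$, the triangle inequality and (2) then yield
$$\sum_{k\in B_j}|\mathbb E_{q_{k+s}}\ell_k-D_k|\lesssim se^{-j}.$$

*Coupling.* In case (a), let $x_j=\xi_j(\nu)$ and $\delta_j=0$. In case (b), let $x_j=-\xi_j(\nu_j)$ and $\delta_j=(\nu_j-\nu)e^{-j}$. In both cases the $x_j$ are independent. For $j>j_0$, the variable $x_j$ has mean $-d_j+O(e^{-j/2}+\delta_j)$ and variance $2d_j+O(e^{-j/2})$, and $\mathbb Ee^{6|x_j|}$ is bounded.

We use the $L^1$ Berry–Esseen theorem [18]. A sum of independent centered variables, with total variance $s^2$ and total third absolute moment $\beta$, is within Wasserstein distance $O(\beta/s^2)$ of $\mathcal N(0,s^2)$. The distance is also at most $2s$, so it is $O(\beta^{1/3})$. Here $\beta=O(e^{-j/2})$. We can thus couple $x_j$ with $\zeta_j\sim\mathcal N(-d_j,2d_j)$ so that $\mathbb E|x_j-\zeta_j|\lesssim e^{-j/6}+\delta_j$. By Cauchy–Schwarz,
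$$\varepsilon_j:=\mathbb E\big[|x_j-\zeta_j|\,e^{|x_j|+|\zeta_j|}\big]\lesssim e^{-j/12}+\sqrt{\delta_j}.$$
Hence $\sum_{j>j_0}\varepsilon_j\lesssim1$.

*Replacement.* Following Lindeberg's method, replace $x_j$ by $\zeta_j$ one coordinate at a time. At step $j$, let $G(x)$ be the expectation of $F$ with coordinate $j$ fixed at $x$. The function $G$ is admissible, so
$$G(0)\min(1,e^x)\le G(x)\le G(0)\max(1,e^x), \tag{21}$$
$$|G(x)-G(x')|\le G(0)\,|x-x'|\,e^{|x|+|x'|}. \tag{22}$$
For $j>j_0$, (21) and Jensen's inequality show that $\mathbb EG(x_j)$ and $\mathbb EG(\zeta_j)$ are both at least a constant times $G(0)$. By (22), each is at most $1+O(\varepsilon_j)$ times the other.

For $j\le j_0$, the variables $x_j$ and $\zeta_j$ have fixed laws with $\mathbb Ee^{x_j}=\mathbb Ee^{\zeta_j}=1$. By (21), both expectations are then comparable to $G(0)$. Multiplying these comparisons over $j$ proves (a) and (b).

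Under the hypothesis of (c), $\sum_j|d_j-I|<\infty$. Couple $\mathcal N(-d_j,2d_j)$ and $\mathcal N(-I,2I)$ through a common standard normal variable. Then $\varepsilon_j=O(|d_j-I|)$, and the same replacement argument proves (c). ∎

## Appendix B. Proof of Lemma III.2

Let $\underline S_r=\min_{0\le k\le r}S_k$ and $\beta_r(\lambda)=\mathbb E[e^{-\lambda S_r};\underline S_r\ge0]$. The Spitzer–Baxter identity [19, Ch. XVIII] states that, for $|z|<1$,
$$\sum_{r\ge0}\beta_r(\lambda)z^r=\exp\Big\{\sum_{r\ge1}\frac{z^r}r\,\mathbb E[e^{-\lambda S_r};S_r>0]\Big\}.$$
For $\lambda=0$ the right side is $(1-z)^{-1/2}$. For $\lambda>0$ the coefficients inside the exponential are of order $r^{-3/2}$, and their $l$-fold convolution is at most $C^l(r+1)^{-3/2}$. Expanding the exponential gives an upper bound on $\beta_r(\lambda)$, and its linear term gives a matching lower bound. In both cases,
$$\beta_r(\lambda)\asymp(r+1)^{-\alpha}.$$
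Splitting the following sum at $k=r/2$ shows that
$$\sum_{k=0}^r\omega_k^{1/4}(k+1)^{-3/2}(r-k+1)^{-\alpha}\lesssim(r+1)^{-\alpha}. \tag{23}$$

*Proof of (4).* Let $\Xi$ be the exponent in (4). The minimum appearing in it is at most $0$, and it is also at most $S_r$ when $\lambda>0$. Thus $\Xi\le0$, and $e^\Xi\le e^{\varepsilon\Xi}$ for $0<\varepsilon\le1$. Choose $\varepsilon$ with $\varepsilon\kappa K\le1/4$.

Decompose according to the time $k$ at which $S$ attains its minimum, and reverse the first $k$ steps. This gives
$$\mathbb Ee^{\varepsilon\Xi}\le\sum_{k=0}^r\omega_k^{1/4}\,\beta_k(\varepsilon(\kappa-\lambda))\,\beta_{r-k}(\varepsilon\lambda),$$
and (23) proves (4).

*Proof of (5).* Choose $\varepsilon>0$ with $3\varepsilon K\le1/4$. Put $\lambda'=\min(\lambda,\varepsilon)$ and $x_k=K\log\omega_k-L$, and let $S'_l=S_{k+l}-S_k$. Then
$$e^{-\lambda S_r}\mathbf 1\{\underline S_r\ge0,\ S_k<x_k\}\le\mathbf 1\{\underline S_k\ge0\}\,e^{\varepsilon(x_k-S_k)}\cdot e^{-\lambda'S'_{r-k}+2\varepsilon(\underline S'_{r-k}+x_k)}.$$
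By independence and (4) with $K=0$, the expectation of the right side is at most a constant times
$$e^{3\varepsilon x_k}(k+1)^{-3/2}(r-k+1)^{-\alpha}.$$
By (23), the sum over $k$ is $O(e^{-3\varepsilon L}(r+1)^{-\alpha})$. For large $L$ this is at most $\beta_r(\lambda)/2$. Subtracting it from $\beta_r(\lambda)$ proves (5). All these estimates have the stated uniformity. ∎

## Appendix C. Proof of Proposition IV.2

By symmetry, we may assume that the post-change mean is $\mu_k=\sqrt{2I/k}$. The level sums $\xi_j(\nu)$ are then exactly Gaussian, with $d_j\to I$.

### A. A lower bound on the threshold

Let $h>0$ and fix $\beta\in(1,I)$. Consider a trial that starts at some time $\nu$ and ends at the first level $j\ge1$ at which $W_j(\nu)\ge h$ or $W_j(\nu)<\beta j-L$. Call the trial a success if $W_j(\nu)\ge h$ at that level. By Markov's inequality, its expected number of observations under $\mathbb P_\infty$ is at most a constant times $\sum_je^{j+L-\beta j}<\infty$.

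Under $\mathbb P_\nu$ we have $W_j(\nu)/j\to I$. For a large fixed $L$, the trial therefore succeeds with probability at least $1/2$, whatever $h$ is. Given success, the overshoot is at most one with probability bounded below, as in Case 3 of Proposition III.4. A change of measure shows that the success probability under $\mathbb P_\infty$ is at least a constant times $e^{-h}$.

Repeat the trial on fresh observations until it succeeds. A success forces CuSum to stop, so Wald's identity gives $\mathbb E_\infty\tau_h\lesssim e^h$. Since $\tau_h$ increases with $h$, the false alarm constraint implies
$$h\ge\log\gamma-O(1). \tag{24}$$

### B. The CuSum statistic under a tilted law

Fix $v\in[1,I]$ and put $u=(1+v/I)/2\le1$. Under $\mathbb Q$, let the $X_t$ be independent with law $\mathcal N(u\mu_t,1)$. Then $\Lambda(1,t)=(v+o(1))\log t$ almost surely. We claim that, in $\mathbb Q$-probability,
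$$\max_{\nu\le t\le N}\Lambda(\nu,t)\le(v+o(1))\log N. \tag{25}$$

Fix $\varepsilon>0$ and let $A=\lceil N^\varepsilon\rceil$. The process $e^{\Lambda(\nu,t)}$ is a $\mathbb Q$-submartingale in $t$. At $t=A\nu$ its mean is at most
$$\exp\Big\{\sum_{k\le A\nu}\mu_k\mu_{k+\nu-1}\Big\}\le e^{4I}A^{2I}.$$
By Doob's inequality and a union bound, with probability $1-O(A^{-1}\log N)$,
$$\Lambda(\nu,t)\le\log\nu+(2I+1)\log A\qquad\text{for all }\nu\le N,\ \nu\le t\le A\nu. \tag{26}$$

For $A\nu<t\le N$, consider the Gaussian variable
$$[\Lambda(\nu,t)-\Lambda(\nu,A\nu)]-[\Lambda(1,t)-\Lambda(1,A\nu)]=\sum_{s=A\nu+1}^t(\mu_{s-\nu+1}-\mu_s)\Big(X_s-\frac{\mu_{s-\nu+1}+\mu_s}2\Big).$$
Its mean is nonpositive, and its variance is at most a constant times $\sum_{s>A\nu}\nu^2s^{-3}\lesssim A^{-2}$. There are at most $N^2$ such variables, so with probability tending to one all of them are at most one.

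Uniformly over these pairs, $\Lambda(1,t)-\Lambda(1,A\nu)\le v\log(N/\nu)+o(\log N)$. Together with (26) and $v\ge1$, this bounds the maximum in (25) by $(v+(2I+1)\varepsilon+o(1))\log N$. Since $\varepsilon$ is arbitrary, (25) follows.

### C. The delay exponent

Take $N=\lfloor\gamma^{(1-\delta)/v}\rfloor$ with $\delta\in(0,1)$. By (24) and (25), $\mathbb Q(\tau_h>N)\to1$. On $\mathcal F_N$, the variable $\log(d\mathbb P_1/d\mathbb Q)$ has $\mathbb Q$-mean $-(1-u)^2I\log N+O(1)$ and variance $O(\log N)$. Hence
$$\mathbb E_1\min(\tau_h,\gamma)\ge N\,\mathbb P_1(\tau_h>N)\ge N^{1-(I-v)^2/(4I)-o(1)}.$$
Letting $\delta\to0$ and maximizing over $v$ proves the stated bound.

It remains to compare $\theta$ with the exponent in (16).

- For $1<I\le\varphi^2$, the choice $v=1$ gives $\theta\ge1-\frac{(I-1)^2}{4I}>1-(\sqrt I-1)^2=2\sqrt I-I$.
- For $\varphi^2<I\le3$, the same choice gives $\theta\ge\frac23>\frac1\varphi>\frac1{I-1}$.
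- For $I>3$, the choice $v=I-2$ gives $\theta\ge\frac{I-1}{I(I-2)}>\frac1{I-1}$. ∎
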